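# The Price of Robustness in Information Selection for Hypothesis Testing: Tight Bounds for the Exact Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many more information sources an efficient algorithm needs than an optimal designer to reach the same Bayes risk in a test among $m$ hypotheses. The sources are conditionally independent and otherwise arbitrary, and the risk is the exact finite-sample risk. We allow a factor $1+\varepsilon$ and an additive tolerance $\gamma$ in the risk, and write $L=(\ln m)/\gamma$. First, we give a greedy algorithm that matches the optimal probability of error using $O(\varepsilon^{-2}\ln L)$ times the budget. This is doubly logarithmic in $m$, whereas maximizing mutual information can require a factor $\Omega(\ln m)$. Next, we let an adversary delete selected sources, and show that a factor $6L/\varepsilon$ suffices for all penalty matrices and all attacks simultaneously. Both orders, $\ln L$ and $L$, are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Even for the probability of error, attacks force a factor $L^a$ for every $a<1$, so robustness increases the overhead exponentially. Finally, under the same assumption, the min-max penalty problem of Bhargav, Sundaram and Ghasemi has no constant-factor approximation even with a polynomially larger budget.

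## 1 Introduction

An autonomous system often commits to its sensors before it knows what it will have to recognize. Consider a monitoring station that must determine which of many faults has occurred in a power network. It can afford only some of the available meters, it receives a few noisy readings from each, and an attacker may disconnect several of them. The designer wants the expected penalty of the resulting decision to be small.

This quantity, the Bayes risk, has no diminishing-returns property. Selection algorithms therefore usually optimize something else, such as mutual information or the weight of the pairs of hypotheses that infinitely many samples would separate. In this paper we ask for guarantees on the risk itself. If the best $K$ sources achieve a certain risk, how many sources does a polynomial-time algorithm need to do about as well? We determine the answer for the probability of error without attacks, and for general penalties with attacks.

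### 1.1 Related Work

Ye, Mitra and Sundaram [1] select sources to control the limiting Bayesian belief. Bhargav, Ghasemi and Sundaram [2] introduce misclassification penalties, and their paper [3], which is our starting point, adds adversarial deletions. These objectives depend only on which hypotheses are observationally equivalent. The guarantees in [3] involve submodularity ratios and curvatures. They concern a complementary maximization problem, which has the same optimizers as the penalty minimization problem but different approximation ratios.

For the Bayes error itself, Frank, Geiger and Yakhini [4] give a branch-and-bound method, and Palamidessi and Romanelli [5] prove NP-hardness and study a greedy rule. Krause and Guestrin [6] show that mutual information is submodular for conditionally independent sources. Together with Fano's inequality, this implies that $O(K\ln L)$ greedy steps give error $O(R^*\ln(m/R^*))+\gamma$, where $R^*$ is the optimal error. The rate $\ln L$ is thus classical when $R^*=0$, but this bound is vacuous when $R^*$ is of larger order than $1/\ln m$.

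Sequential selection of noisy tests is studied in [7, 8], with guarantees that depend on the noise. For example, [8] loses a noise-dependent polylogarithmic factor in cost against a policy whose error is polylogarithmically smaller. We select at design time, and our bounds contain no noise parameter.

For deletion-robust submodular maximization, Krause et al. [9] give a bicriteria algorithm whose running time is exponential in the attack budget. Orlin, Schulz and Udwani [10] and Bogunovic et al. [11] retain a constant fraction of the optimal utility under sufficiently small attacks. A constant fraction of the optimal information does not imply a near-optimal risk.

### 1.2 Contributions

The table gives the factor by which the budget must grow, for fixed $\varepsilon$. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and hold for tolerances from $1/8$ down to an inverse polynomial in $m$.

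| Setting | Sufficient | Necessary |
|---|---|---|
| Probability of error, no attack | $O(\ln L)$, Theorem 1 | $\Omega(\ln L)$, Theorem 3 |
| Probability of error, with attacks | $O(L)$, Theorem 2 | $L^a$ for all $a<1$, Theorem 4 |
| General penalties, with attacks | $O(L)$, Theorem 2 | $\Omega(L)$, Theorem 4 |

Theorem 1 is the main algorithmic result. It greedily minimizes a damped entropy whose shape changes during the run, and its analysis uses a weighted Fano inequality in place of submodularity. Theorem 4 is the main hardness result. It hides a damaging attack so that any economical defense reveals the solution of an NP-hard problem. The same construction gives Theorem 5, on the min-max problem of [3].

## 2 Background and Problem Formulation

Let $\Theta$ be a set of $m\ge2$ hypotheses, and let the true state $\theta$ be drawn from a known prior. Let $\mathcal D=\{1,\dots,n\}$ be the set of sources. Source $i$ produces an observation $X_i$ with likelihood $\ell_i(\cdot\mid\theta)$.

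**Assumption 1.** *The observation spaces are finite, the likelihoods are given, and $X_1,\dots,X_n$ are independent conditioned on $\theta$.*

A batch of samples from one source counts as one observation. Our algorithms only sample observations and evaluate likelihoods, so their running time is polynomial in the batch size.

Let $\Xi=[\xi_{pq}]\in[0,1]^{m\times m}$ have zero diagonal, where $\xi_{pq}$ is the penalty for deciding $q$ when the truth is $p$. The *risk* of $\mathcal I\subseteq\mathcal D$ and its worst-case version are
$$
R(\mathcal I)=\min_{\hat\theta}\ \mathbb E\,\xi_{\theta,\hat\theta(X_{\mathcal I})},
\qquad
R_A(\mathcal I)=\max_{Z\subseteq\mathcal D,\ |Z|\le A}R(\mathcal I\setminus Z).
$$
Adding sources never increases $R$. For the *uniform penalties* $\xi_{pq}=\mathbf 1[p\ne q]$, the risk is the probability of error.

**Problem 1 (Robust minimum-risk selection).** Given integers $0\le A<K$, minimize $R_A(\mathcal I)$ subject to $|\mathcal I|\le K$. We denote the optimal value by $R^*$.

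Throughout, $0<\varepsilon\le1$, $0<\gamma\le1/8$ and $L=(\ln m)/\gamma$.

**Definition 1 (Inflation).** A randomized polynomial-time algorithm has *factor* $\kappa$ and *inflation* $\alpha$ if, with probability at least $2/3$, it returns a set $\mathcal I$ with
$$
|\mathcal I|\le\alpha K
\qquad\text{and}\qquad
R_A(\mathcal I)\le\kappa R^*+\gamma .
$$

We will use the Donsker–Varadhan inequality for the Kullback–Leibler divergence. For every bounded function $Y$,
$$
D(P\|Q)\ge\mathbb E_PY-\ln\mathbb E_Qe^{Y}. \tag{1}
$$

## 3 Algorithm for Information Selection without Attacks

In this section $A=0$ and the penalties are uniform. Shannon entropy rewards every bit equally, including bits about hypotheses that no affordable design can identify. We therefore damp the contribution of very unlikely hypotheses.

### 3.1 Theoretical Characterization of the Damped Entropy

**Definition 2 (Damped entropy).** Index the support of a belief $\mu$ so that $\mu_1\ge\mu_2\ge\cdots>0$, and put $h_p=\ln(1/\mu_p)$. For $\tau\ge1$, define
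$$
\Phi_\tau(\mu)=\sum_p\mu_p\ln\Big(1+\frac{h_p}{\tau}\Big),
\qquad
V_\tau(\mu)=\sum_{p\ge2}\mu_p\,\frac{1+h_p}{\tau+h_p}.
$$
We write $\Phi_\tau(\mathcal I)$ and $V_\tau(\mathcal I)$ for their expectations at the posterior given $X_{\mathcal I}$.

We have $0\le\Phi_\tau\le(\ln m)/\tau$ and $V_1(\mathcal I)=R(\mathcal I)$. The ratio $(1+h)/(\tau+h)$ is nondecreasing in $h\ge0$ and lies in $[1/\tau,1]$.

The quantity $V_\tau$ controls both the cost of lowering $\tau$ and the gain from a greedy step. We begin with the cost.

**Lemma 1.** *If $1\le\tau\le\tau'\le(1+\beta)\tau$, then $\Phi_\tau(\mu)\le\Phi_{\tau'}(\mu)+2\beta V_\tau(\mu)$.*

*Proof.* For $h\ge0$,
$$
\ln\frac{1+h/\tau}{1+h/\tau'}\le\ln\Big(1+\frac{\beta h}{\tau'+h}\Big)\le\frac{\beta h}{\tau+h}.
$$
The terms with $p\ge2$ therefore contribute at most $\beta V_\tau$. Since $\mu_1h_1\le1-\mu_1$, the term $p=1$ contributes at most $\beta(1-\mu_1)/\tau\le\beta V_\tau$. ∎

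The next inequality is the key step. Unlike Fano's inequality, it does not multiply the probability of error by $\ln m$.

**Lemma 2 (Weighted Fano inequality).** *Let $P_1,P_2,\dots$ and $Q$ be distributions on a finite set. Suppose a decision rule recovers $p\sim\mu$ from a sample of $P_p$ with error probability $P_{\rm err}$. Then, for $\tau\ge1$ and $0<\eta\le1/20$,*
$$
\sum_p\frac{\mu_p}{\tau+h_p}\,D(P_p\|Q)\ \ge\ \eta\big[(1-8\eta)V_\tau(\mu)-P_{\rm err}\big].
$$

*Proof.* Put $b_p=1+h_p$ and $\omega_p=\mu_pb_p/(\tau+h_p)$. Then $\omega_p\le\mu_p$ and $V:=V_\tau(\mu)=\sum_{p\ge2}\omega_p$. Let $E_p$ be the event that the rule outputs $p$, and set $a_p=P_p(E_p)$ and $Q_p=Q(E_p)$.

Applying (1) to $Y=s\mathbf 1_{E_p}$ with $s=\eta b_p$ gives
$$
D(P_p\|Q)\ge sa_p-\ln\big(1+Q_p(e^s-1)\big).
$$
For $p\ge2$, the logarithm is at most $Q_pse^s$. For $p=1$, it equals
$$
s+\ln\big(1-(1-Q_1)(1-e^{-s})\big)\le s-(1-Q_1)se^{-s}.
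$$
Multiply by $\mu_p/(\tau+h_p)$, sum over $p$, and use $1-Q_1\ge\sum_{p\ge2}Q_p$. The left side of the lemma is then at least
$$
\eta\Big[\sum_p\omega_pa_p-\omega_1-\sum_{p\ge2}Q_pd_p\Big],
\qquad
d_p:=\omega_pe^{\eta b_p}-\omega_1e^{-\eta b_1}.
$$
Moreover,
$$
\sum_p\omega_pa_p-\omega_1=V-\sum_p\omega_p(1-a_p)\ge V-P_{\rm err}.
$$
It remains to prove that $d_p\le8\eta V$ for every $p\ge2$. Note that $\mu_p=e^{1-b_p}$.

*Case 1: $\mu_1>3/4$.* Here $b_p\ge1+\ln4$, and $be^{1-0.95b}$ is decreasing on this range. Hence $\mu_pb_pe^{\eta b_p}<0.68$. Also
$$
\mu_1b_1e^{-\eta b_1}\ge\tfrac34e^{-(1+\ln(4/3))/20}>0.70.
$$
Since $\tau+h_p\ge\tau+h_1$, we obtain $d_p<0$.

*Case 2: $\mu_1\le3/4$.* The function $u(1+\ln(1/u))$ increases on $(0,1]$, so $\omega_1\ge\omega_p$. Since also $b_1\le b_p$,
$$
d_p\le\omega_p\big(e^{\eta b_p}-e^{-\eta b_p}\big)
\le\frac{2\eta\,b_p^2e^{1-0.95b_p}}{\tau+h_p}
\le\frac{2\eta\cdot1.64}{\tau+h_p}.
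$$
On the other hand, $\ln2\le h_2\le h_p$ gives
$$
V\ge(1-\mu_1)\frac{1+h_2}{\tau+h_2}\ge\frac{1+\ln2}{4(\tau+h_p)}.
$$
As $1.64<1+\ln2$, we conclude that $d_p\le8\eta V$. ∎

**Proposition 1.** *Let $\mathcal I,\mathcal O\subseteq\mathcal D$, $\tau\ge1$ and $0<\eta\le1/20$. Every gain $\Delta_i=\Phi_\tau(\mathcal I)-\Phi_\tau(\mathcal I\cup\{i\})$ is nonnegative, and*
$$
\sum_{i\in\mathcal O\setminus\mathcal I}\Delta_i\ \ge\ \eta\big[(1-8\eta)V_\tau(\mathcal I)-R(\mathcal O)\big].
$$

*Proof.* Condition on $X_{\mathcal I}$ and let $\mu$ be the posterior. By Assumption 1, the remaining sources keep their likelihoods. For $i\notin\mathcal I$, put $\bar\ell_i=\sum_p\mu_p\ell_i(\cdot\mid p)$. Observing $X_i$ changes $h_\theta$ to
$$
h'_\theta=h_\theta-\ln\frac{\ell_i(X_i\mid\theta)}{\bar\ell_i(X_i)}.
$$
The expected damped entropy afterwards is $\mathbb E\ln(1+h'_\theta/\tau)$. By concavity,
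$$
\ln(1+h'_\theta/\tau)\le\ln(1+h_\theta/\tau)+\frac{h'_\theta-h_\theta}{\tau+h_\theta}.
$$
The conditional gain of source $i$ is therefore at least
$$
\sum_p\frac{\mu_p}{\tau+h_p}D\big(\ell_i(\cdot\mid p)\,\|\,\bar\ell_i\big)\ge0 .
$$

Divergence is additive over product distributions. The sum of these bounds over $i\in\mathcal O\setminus\mathcal I$ is thus the left side of Lemma 2, with $P_p=\bigotimes_i\ell_i(\cdot\mid p)$ and $Q=\bigotimes_i\bar\ell_i$. Apply that lemma to the maximum a posteriori rule and average over $X_{\mathcal I}$. The average of $P_{\rm err}$ is $R(\mathcal I\cup\mathcal O)\le R(\mathcal O)$. ∎

### 3.2 Annealed Greedy Algorithm

The algorithm starts at $\tau=L$, where $\Phi_\tau$ is close to a multiple of Shannon entropy, and gradually lowers $\tau$ to $1$.

> **Algorithm 1: Annealed Greedy Selection**
>
> 1. Set $T_1=\lceil80K\ln L\rceil$, $T_2=\lceil5T_1/\varepsilon^2\rceil$, $\nu=\gamma/(T_1+T_2)$ and $\mathcal I_0=\emptyset$. If $n\le T_1+T_2$, return $\mathcal D$.
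> 2. For $t=1,\dots,T_1+T_2$:
>    - Set $\tau_t=\max\{1,\,Le^{-t/(80K)}\}$.
>    - Choose $i\notin\mathcal I_{t-1}$ minimizing $\Phi_{\tau_t}(\mathcal I_{t-1}\cup\{i\})$ up to additive error $\nu$.
>    - Set $\mathcal I_t=\mathcal I_{t-1}\cup\{i\}$.
> 3. Return $\mathcal I=\mathcal I_{T_1+T_2}$.

**Theorem 1.** *For uniform penalties, $A=0$ and any prior, Algorithm 1 selects $O(K\varepsilon^{-2}\ln L)$ sources and achieves*
$$
R(\mathcal I)\le(1+\varepsilon)R^*+\gamma .
$$
*It can be implemented, with high probability, in time polynomial in the input size, $1/\varepsilon$ and $1/\gamma$.*

*Proof.* The case $n\le T_1+T_2$ is immediate. Otherwise, Proposition 1 with an optimal set $\mathcal O$ shows that, at every step and for every $0<\eta\le1/20$,
$$
\Phi_{\tau_t}(\mathcal I_t)\le\Phi_{\tau_t}(\mathcal I_{t-1})-\frac{\eta}{K}\big[(1-8\eta)V_{\tau_t}(\mathcal I_{t-1})-R^*\big]+\nu. \tag{2}
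$$

Consider the first $T_1$ steps, and put $\tau_0=L$. Since $\tau_{t-1}/\tau_t\le1+1/(70K)$, Lemma 1 gives
$$
\Phi_{\tau_t}(\mathcal I_{t-1})\le\Phi_{\tau_{t-1}}(\mathcal I_{t-1})+\frac{V_{\tau_t}(\mathcal I_{t-1})}{35K}.
$$
Take $\eta=1/20$ in (2). Then $\eta(1-8\eta)=0.03>1/35$, so the greedy gain pays for lowering $\tau$:
$$
\Phi_{\tau_t}(\mathcal I_t)\le\Phi_{\tau_{t-1}}(\mathcal I_{t-1})+\frac{R^*}{20K}+\nu .
$$
Because $\Phi_L(\emptyset)\le\gamma$ and $\tau_{T_1}=1$, it follows that
$$
\Phi_1(\mathcal I_{T_1})\le\gamma+\frac{T_1R^*}{20K}+T_1\nu. \tag{3}
$$

In the last $T_2$ steps, $\tau_t=1$ and $V_1(\mathcal I_{t-1})=R(\mathcal I_{t-1})\ge R(\mathcal I)$. Sum (2) over these steps with $\eta=\varepsilon/20$. Using (3) and $\Phi_1\ge0$, we get
$$
\frac{\varepsilon T_2}{20K}\Big[\Big(1-\frac{2\varepsilon}5\Big)R(\mathcal I)-R^*\Big]\le2\gamma+\frac{T_1R^*}{20K}.
$$
Since $T_2\ge5T_1/\varepsilon^2$ and $T_1\ge80K$, this yields
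$$
\Big(1-\frac{2\varepsilon}5\Big)R(\mathcal I)\le\Big(1+\frac\varepsilon5\Big)R^*+\frac\gamma{10}.
$$
The risk bound follows from $(1+\varepsilon)(1-2\varepsilon/5)\ge1+\varepsilon/5$.

Finally, each value of $\Phi_\tau$ is the mean of a random variable in $[0,\ln m]$. We sample this variable by drawing the state and the observations and computing the posterior. By Hoeffding's inequality, polynomially many samples estimate all the required values to within $\nu/2$. ∎

**Remark 1.** Suppose the off-diagonal penalties in each row $p$ lie in $[c_p/\kappa,c_p]$, with $0<c_p\le1$. Running Algorithm 1 with the prior reweighted by $c_p$ gives risk at most $(1+\varepsilon)\kappa R^*+\gamma$. In particular, nothing is lost when the penalty for a mistake depends only on the true state.

### 3.3 Comparison with Mutual Information

Take two hypotheses of prior mass $1/4$ each, and spread the remaining mass uniformly over hypotheses $z\in\{1,\dots,8\}^d$. Source $0$ names either heavy hypothesis and otherwise reports "light". Source $j\in\{1,\dots,d\}$ reports $z_j$, or "heavy".

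A nonempty set $\mathcal I$ has mutual information $1+\frac12\mathbf 1[0\in\mathcal I]+\frac32|\mathcal I\setminus\{0\}|$ bits. With fewer than $d$ sources, both greedy and exact maximization omit source $0$, and have error at least $\frac14+\frac12\cdot\frac78=\frac{11}{16}$. Source $0$ alone has error below $\frac12$. For $K=1$ and $\varepsilon=\gamma=1/10$, mutual information therefore needs inflation $\Omega(\ln m)$, compared with $O(\ln\ln m)$ in Theorem 1.

## 4 Algorithm for Robust Information Selection

We now allow any penalty matrix and any $A<K$. Let $f(\mathcal I)$ be the mutual information between $\theta$ and $X_{\mathcal I}$, in nats. It is monotone and submodular [6], with $f(\emptyset)=0$ and $f\le\ln m$. The following comparison is a standard consequence of (1).

**Lemma 3.** *If $\mathcal J\subseteq\mathcal J'$, then $R(\mathcal J)\le(1+\varepsilon)R(\mathcal J')+\frac2\varepsilon\big(f(\mathcal J')-f(\mathcal J)\big)$.*

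*Proof.* Let $P$ be the law of $(\theta,X_{\mathcal J'})$. Let $Q$ keep the law of $(\theta,X_{\mathcal J})$, but draw the remaining observations from their conditional law given $X_{\mathcal J}$ alone. Then $D(P\|Q)=f(\mathcal J')-f(\mathcal J)$.

Let $Y\in[0,1]$ be the penalty of the optimal rule for $\mathcal J'$. Under $Q$ this is a randomized rule based on $X_{\mathcal J}$, so $\mathbb E_QY\ge R(\mathcal J)$. Apply (1) to $-\varepsilon Y$ and use $e^{-\varepsilon Y}\le1-(1-e^{-\varepsilon})Y$ to obtain
$$
D(P\|Q)\ge-\varepsilon R(\mathcal J')+(1-e^{-\varepsilon})R(\mathcal J).
$$
The claim follows from $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$. ∎

The algorithm builds a set all of whose subsets are informative in proportion to their size. This condition, and the uncrossing argument below, are borrowed from the theory of polymatroids [12].

> **Algorithm 2: Robust Selection**
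>
> 1. Set $\lambda=\varepsilon\gamma/(6K)$, $g(S)=f(S)-\lambda|S|$ and $\mathcal I=\emptyset$.
> 2. For $i=1,\dots,n$, estimate $\min_{S\subseteq\mathcal I}g(S\cup\{i\})$ to within $\lambda/2$. Add $i$ to $\mathcal I$ if the estimate is at least $\lambda/2$.
> 3. Return $\mathcal I$.

**Theorem 2.** *Algorithm 2 selects at most $6KL/\varepsilon$ sources. For every penalty matrix and all $\mathcal O,Z\subseteq\mathcal D$ of size at most $K$,*
$$
R(\mathcal I\setminus Z)\le(1+\varepsilon)R(\mathcal O\setminus Z)+\gamma .
$$
*In particular, $R_A(\mathcal I)\le(1+\varepsilon)R^*+\gamma$ for every $A<K$. The algorithm can be implemented, with high probability, in time polynomial in the input size, $1/\varepsilon$ and $1/\gamma$.*

*Proof.* The acceptance rule maintains $g(S)\ge0$ for all $S\subseteq\mathcal I$. Thus $\lambda|\mathcal I|\le\ln m$, which is the size bound.

For each $i\in\mathcal O'=\mathcal O\setminus\mathcal I$, rejection implies that some $S_i\subseteq\mathcal I$ has $g(S_i\cup\{i\})\le\lambda$. Take the union of the sets $S_i\cup\{i\}$ one at a time. Each new set meets the previous union inside $\mathcal I$, where $g\ge0$. By submodularity, each step increases $g$ by at most $\lambda$. Hence $S=\bigcup_iS_i$ satisfies
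$$
f(S\cup\mathcal O')\le\lambda|S|+2\lambda K .
$$
Also $f(S\setminus Z)\ge\lambda(|S|-K)$. Submodularity and monotonicity now give
$$
f\big((\mathcal I\setminus Z)\cup\mathcal O'\big)-f(\mathcal I\setminus Z)\le f(S\cup\mathcal O')-f(S\setminus Z)\le3\lambda K=\frac{\varepsilon\gamma}2 .
$$
The set $(\mathcal I\setminus Z)\cup\mathcal O'$ contains $\mathcal O\setminus Z$, so Lemma 3 gives the risk bound.

To implement step 2, minimize the Lovász extension of $S\mapsto g(S\cup\{i\})$ over $[0,1]^{\mathcal I}$. This extension is convex and has the same minimum, and a subgradient is given by marginal values along a chain [13]. These values lie in $[-\lambda,\ln m]$, and sampling posterior entropies estimates them to any inverse-polynomial accuracy. Projected subgradient descent therefore reaches accuracy $\lambda/2$ in polynomial time. ∎

## 5 Limits of Efficient Information Selection

In this section $\kappa\ge1$ is an arbitrary constant, $\gamma=\gamma(m)$ is computable in polynomial time, and all instances are sufficiently large. The hard instances have uniform priors. We may assume that an algorithm always respects its size bound, by replacing an oversized output with the empty set.

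### 5.1 Selection without Attacks

**Theorem 3.** *Let $1/m\le\gamma\le1/8$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm for uniform penalties and $A=0$ has factor $\kappa$ and inflation $\frac1{12}\ln L$.*

*Proof.* It is NP-hard to approximate set cover within $\frac12\ln N$ on instances of size $N$ [14]. Following the iteration argument of Feige [15], we use the supposed algorithm to shrink the set $U$ of uncovered elements repeatedly. By trying all values, we may take $K$ to be the optimal cover size.

Choose a prime $P\in[N,2N]$ and put $h=\lceil\log_2N\rceil$. Choose a map $\psi:\mathbb F_P\to U$ whose fibers all have size at least $P/(2|U|)$. The hypotheses are the triples $(x,y,z)\in\mathbb F_P^2\times\{0,1\}^h$, so $m\le8N^3$. For each set $S$ of the instance, one source reports $(x,y)$ and all bits $z_l$ with $\psi(x+ly)\in S$. An optimal cover reveals every bit, so $R^*=0$.

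Suppose the selected sets miss a fraction $u$ of $U$. The number of unreported bits is a sum of pairwise independent indicators, with mean $b\ge hu/2$. By the second moment inequality, it is positive with probability at least $b/(1+b)$. The error is therefore at least $b/(2+2b)$. An error of at most $2\gamma$ forces $b\le8\gamma$, and since $\ln m\le3h$,
$$
u\le16\gamma/h\le48/L\le L^{-1/2}.
$$

This conclusion can be checked, so failed runs can be repeated. After at most $1+2\ln N/\ln L$ successful rounds, every element is covered. Since $\ln L\le4\ln N$, the cover has size at most
$$
\tfrac1{12}K(\ln L+2\ln N)\le\tfrac12K\ln N. \qquad ∎
$$

### 5.2 Hiding an Attack

We use three published results.

- **Unique solutions [16].** If a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
- **List decoding [17].** Reed–Solomon codes concatenated with Hadamard codes give binary linear codes for $N$-bit messages with polynomial length and polynomial-time encoding. All messages whose encodings agree with a given word in at least a fraction $\frac12+\frac1{20N}$ of the positions can be listed in polynomial time.
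- **Assignment testers [18, Section 9].** There are constants $d$ and $\rho>0$ with the following property. From a circuit with input variables $V_0$, one can construct in polynomial time a list of constraints, each on $d$ Boolean variables from a set $V\supseteq V_0$. Every accepted input extends to an assignment satisfying all constraints. An assignment whose restriction to $V_0$ has relative distance $u$ from the accepted inputs violates at least a fraction $\rho u$ of the constraints.

Recovering a witness from partial information about its encoding is an idea of Kumar and Sivakumar [19]. Here the partial information will be the designer's choice of sources.

Fix a formula of size at most $N$ with a unique satisfying assignment, where $N$ is a power of two. Let $x^*$ be the encoding of that assignment. Since the code is linear, we can efficiently build a circuit that accepts exactly the encodings of satisfying assignments, that is, only $x^*$. Apply the assignment tester, discard unused auxiliary variables, and let $a^*:V\to\{0,1\}$ be an extension of $x^*$ that satisfies all constraints. The construction below does not use $x^*$ or $a^*$.

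**Literal sources.** Let $1/\zeta\ge2$ be an integer. Define a distribution $\pi$ on $V$ as follows. With probability $1-\zeta$, draw uniformly from $V_0$. Otherwise, draw a random variable of a random constraint. Let the attack budget $A=\mathrm{poly}(N)$ be a common denominator of the numbers $\pi_v$. For each *literal* $(v,b)\in V\times\{0,1\}$, create $A\pi_v$ identical sources. There are $2A$ literal sources in all, and $|V|\le A$.

**Sites and shields.** A *check* consists of a random constraint and an independent variable drawn from $\pi$. A *view* of the check is an assignment to these variables that satisfies the constraint, so there are at most $2^{d+1}$ views.

Create $M$ independent *sites*. Each has $r$ random *addresses* $v_1,\dots,v_r\in V$ and $k$ checks, all drawn independently. For every site $j$ and *word* $\sigma\in\{0,1\}^r$, create one source, called the *shield* $(j,\sigma)$. The *true word* of a site is $(a^*(v_1),\dots,a^*(v_r))$. We call the whole random structure a *layout*.

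**Definition 3 (Exposed word).** Let $\mathcal J$ be a set of sources. A literal is *absent* if none of its sources is in $\mathcal J$, and a view is absent if all its literals are absent. A word $\sigma$ is *exposed* at site $j$ if

1. the shield $(j,\sigma)$ is not in $\mathcal J$;
2. all literals $(v_i,\sigma_i)$ are absent; and
3. every check of the site has an absent view.

In Section 5.3, exposed words will be the only cause of risk. A designer who knows $a^*$ needs few shields per site, while an efficient algorithm will need many.

**Parameters.** Fix constants $0<\beta\le1/16$ and $0<\delta<1/2$, and put $C_0=(1+d/\zeta)/\rho$. We use two modes.

| Mode | Addresses | $\zeta$ | Number of checks | Radius $s$ |
|---|---|---|---|---|
| I | uniform on $V_0$ | $1/2$ | $k\ge4C_0r/\beta$, with $k=O(r)$ | $0$ |
| II | drawn from $\pi$ | a constant at most $\beta\delta/6$ | $k=\lceil C_0/\zeta\rceil$ | $\lfloor\delta r\rfloor$ |

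In both modes, $2\le2^r\le N$ and $20\cdot4^rA/\beta^2\le M\le\mathrm{poly}(N)$. Let $B$ be the size of a Hamming ball of radius $s$ in $\{0,1\}^r$, and set $K=2A+BM\le2BM$. In mode II, $B\le2^{H(\delta)r}$, where $H$ is the binary entropy in bits.

**Lemma 4.** *With probability at least $0.9$ over the layout, there is a set $\mathcal I^*$ of $K$ sources such that, for every $|Z|\le A$, the set $\mathcal I^*\setminus Z$ leaves at most $\beta M$ pairs $(j,\sigma)$ exposed.*

*Proof.* Let $\mathcal I^*$ contain all literal sources and, at each site, the shields of the words within distance $s$ of the true word.

Fix a set of literals that an attack can make absent. Let $n_v\in\{0,1,2\}$ count the absent literals of $v$. The attack budget gives $\sum_v\pi_vn_v\le1$. If $\varphi$ is the probability that a random check has no absent view, then
$$
\pi\{v:n_v=2\}\le\pi\{v:n_v=0\}\le\varphi .
$$

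Call $v$ *wrong* if $(v,1-a^*(v))$ is absent, and let $u$ be the fraction of $V_0$ that is wrong. Obtain an assignment from $a^*$ by flipping all wrong variables. It satisfies every constraint that has an absent satisfying assignment and contains no variable with $n_v=2$. A random constraint fails the first condition with probability at most $\varphi$, and the second with probability at most $d\varphi/\zeta$. Since $x^*$ is the only accepted input, the tester's guarantee gives
$$
u\le C_0\varphi .
$$

Let $Y_j$ count the words at site $j$ that satisfy conditions 2 and 3 of Definition 3 and have distance more than $s$ from the true word. Let $u'$ be the probability that an address is wrong, and let $\bar n$ be the mean of $n_v$ at a random address. The expected number of pairs $(\sigma,i)$ such that $\sigma$ satisfies condition 2 and $\sigma_i\ne a^*(v_i)$ is $ru'\bar n^{r-1}$. The checks are independent of the addresses, so
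$$
\mathbb EY_j\le\frac{r\,u'\,\bar n^{\,r-1}}{s+1}\,e^{-k\varphi}.
$$

In mode I, $u'=u$ and $\bar n\le1+u$. Hence
$$
\mathbb EY_j\le C_0r\varphi\,e^{-(k-C_0r)\varphi}\le\frac{C_0r}{k-C_0r}\le\frac\beta3 .
$$
In mode II, $u'\le\zeta+u$ and $\bar n\le1$. Hence
$$
\mathbb EY_j\le\frac{(\zeta+C_0\varphi)e^{-k\varphi}}\delta\le\frac{\zeta+C_0/k}\delta\le\frac\beta3 .
$$

The $Y_j$ are independent and lie in $[0,2^r]$. Hoeffding's inequality gives
$$
\Pr\Big[\sum_jY_j>\tfrac23\beta M\Big]\le\exp\Big(-\frac{2\beta^2M}{9\cdot4^r}\Big)\le e^{-40A/9}.
$$
There are at most $4^A$ sets of literals, so with probability at least $0.9$ the sum is at most $\frac23\beta M$ for every attack. Deleted shields account for at most $A\le\beta M/3$ further exposed pairs. ∎

Call a set of sources *safe* if, after every attack of size at most $A$, at most $M/2$ sites have an exposed word.

**Lemma 5.** *Let $\alpha=2^r/40$ in mode I, and $\alpha=2^{(1-\delta-H(\delta))r}/40$ in mode II. Suppose a randomized polynomial-time procedure maps each layout to at most $\alpha K$ sources. Suppose also that its output is safe with probability at least $2/3$ whenever the layout satisfies the conclusion of Lemma 4. Then the satisfying assignment can be found in randomized polynomial time.*

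*Proof.* Deleting all sources of the literals $(v,a^*(v))$ costs at most $A$. This attack exposes the true word at every site where its shield was not selected. A safe set must therefore shield the true word at no fewer than half the sites.

Define a randomized test on inputs $(v_1,\dots,v_r;\sigma)$. Choose a site $j$ uniformly and give it these addresses. Sample the rest of the layout, run the procedure, and accept if the shield $(j,\sigma)$ is selected. For random addresses, the layout has its usual law and is independent of $j$. The test thus accepts the true word with probability at least $0.9\cdot\frac23\cdot\frac12=0.3$.

Call an index $i$ *plain* if $v_i$ was drawn by the branch that is uniform on $V_0$. In mode I every index is plain. Now replace the bits of the true word at all plain indices by fresh random bits. On average, site $j$ has at most $\alpha K/M\le2\alpha B$ selected shields.

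- In mode I, the acceptance probability is at most $2\alpha2^{-r}=1/20$.
- In mode II, Markov's inequality shows that more than $\delta r$ indices fail to be plain with probability at most $\zeta/\delta\le1/20$. The acceptance probability is at most $1/20+2\alpha B\,2^{-(1-\delta)r}\le1/10$.

We now apply Yao's hybrid argument [20], replacing the bits one index at a time. At some index $i$, the acceptance probability drops by at least $1/(5r)$. Nothing changes if $i$ is not plain, so the drop is at least as large conditioned on $i$ being plain. Under this conditioning, $v_i$ is uniform on $V_0$ and independent of the other addresses and bits. With probability at least $1/(10r)$ over those other addresses and bits, the conditional drop is at least $1/(10r)$.

Fix such a choice. For each $v\in V_0$, run the test with $v_i=v$ and a random bit $\sigma_i$. Predict $\sigma_i$ if the test accepts, and $1-\sigma_i$ otherwise. The expected agreement of the predictions with $x^*$ is $\frac12$ plus the conditional drop. Hence the agreement is at least $\frac12+\frac1{20r}$ with probability at least $1/(20r)$. In that case list decoding produces the satisfying assignment, which we can verify.

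We do not know $i$ or the other bits. After sampling the addresses, however, we can try all $r2^{r-1}$ possibilities. Repeating $O(r^2)$ times succeeds with probability at least $2/3$. ∎

### 5.3 Selection under Attacks

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\kappa\ge1$ and $0<a<1$. There is $c>0$ such that the following hold for Problem 1 whenever $m^{-c}\le\gamma\le1/8$.*

*(i) No algorithm has factor $\kappa$ and inflation $cL$, even if all penalties are $0$ or $1$.*

*(ii) For uniform penalties, no algorithm has factor $\kappa$ and inflation $L^a$.*

*Proof.* Put $\beta=1/(16\kappa)$ and $m=N^C$, with the integer $C$ chosen below. Take $c=1/(1280C)$, so that $\gamma\ge N^{-1/2}$. Let $G$ and $h$ be the powers of two with
$$
\frac1{16\gamma}<G\le\frac1{8\gamma},\qquad \tfrac12\log_2N<h\le\log_2N .
$$
Define $r$ by $2^r=Gh$. Then $L/(32C)\le2^r\le N$.

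Split the words into $G$ groups of size $h$. A *cell* is a site together with a group. A hypothesis will specify a cell and a string of bits. Every source reports the cell and some of the bits. We give all cells the same number of bits by adding dummy bits that every source reports.

*Construction for (i).* Use mode I, with $k+1$ a power of two. A cell at site $j$ has $k+1$ blocks of bits.

- Block $0$ has one bit for each word $\sigma$ of the group. It is reported by the shield $(j,\sigma)$ and by the sources of the literals $(v_i,\sigma_i)$.
- Block $l\ge1$ has one bit for each view of check $l$. It is reported by the sources of that view's literals.

A hypothesis also contains a pointer to one of the blocks. Deciding on a hypothesis costs $0$ if its cell and the block it points to agree with the truth, and costs $1$ otherwise. Every block contains an unreported bit exactly when the cell contains an exposed word.

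*Construction for (ii).* Use mode II, with $\delta$ so small that $1-\delta-H(\delta)>a$. A cell at site $j$ has one bit for each word $\sigma$ of its group and each choice of one view per check. This bit is reported by the shield $(j,\sigma)$, by the sources of the literals $(v_i,\sigma_i)$, and by the sources of the literals in the chosen views. Some bit is unreported exactly when the cell contains an exposed word.

In both constructions a cell has $O(\log N)$ bits, because $k=O(r)$ in mode I and $k$ is constant in mode II. The number of hypotheses per site is thus a power of two, bounded by a polynomial in $N$ that does not depend on $C$. Let $M$ be $m$ divided by this number. For large $C$, this meets the requirement on $M$.

Given the cell, the risk of a nonempty set of sources is $0$ if the cell has no exposed word, and lies in $[\frac12,1]$ otherwise. There are $MG$ equally likely cells. When the conclusion of Lemma 4 holds, $R^*\le\beta/G$, so
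$$
\kappa R^*+\gamma\le\frac3{16G}.
$$
A set that is not safe has worst-case risk greater than $1/(4G)$, even if the cell is revealed for free. The supposed algorithm therefore returns a safe set with probability at least $2/3$.

Finally, $cL\le2^r/40$ in (i), and $L^a\le2^{(1-\delta-H(\delta))r}/40$ in (ii) for large $N$. Lemma 5 and [16] give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

We close with the R-MPIS problem as it is first posed in [3, Problem 1]. Let $F_p(\mathcal J)$ be the set of hypotheses with the same likelihood as $p$ under every source in $\mathcal J$. For a row-stochastic matrix $\Xi$, the problem is
$$
\min_{|\mathcal I|\le K}\ \max_{|Z|\le A}\ \sum_{p\in\Theta}\ \max_{q\in F_p(\mathcal I\setminus Z)}\xi_{pq}. \tag{4}
$$

**Theorem 5.** *There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm comes within any constant factor of the optimum of (4), even if it may select $m^cK$ sources.*

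*Proof.* For a factor $\kappa$, use mode II with $\beta=1/(16\kappa)$, $\delta=1/10$, $2^r=N$ and the least permitted $M$. Give site $j$ a hypothesis $\theta_j$ and $W=2^{r+(d+1)k}$ *rivals*. There is one rival for each word and each choice of one view per check, and the remaining rivals are dummies. Add one further hypothesis $\bot$.

Every source reports the site, or $\bot$. It also names the true state if that state is a dummy, or is a rival whose bit it would report in construction (ii) above. Row $\theta_j$ of $\Xi$ puts $1/W$ on each of its rivals. The row of each rival puts $1$ on $\bot$, and the row of $\bot$ puts $1$ on $\theta_1$.

For a nonempty surviving set, the sum in (4) is $1/W$ times the number of sites with an exposed word. For the empty set it is at least $M/W$. When the conclusion of Lemma 4 holds, the optimum is at most $\beta M/W$, so every $\kappa$-approximate solution is safe. Since $1-\delta-H(\delta)>0.4$, Lemma 5 rules out inflation $N^{0.4}/40$. Finally, $m$ is bounded by a polynomial in $N$ whose degree does not depend on $\kappa$. ∎

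**Remark 2.** The hard instances use deterministic sources, while [3] assumes positive likelihoods. To meet that assumption, replace each report independently by a uniformly random one with probability $\gamma/(4\kappa n)$. This preserves the sets $F_p$ and changes every risk by at most $\gamma/(4\kappa)$. The proofs of Theorems 3 and 4 tolerate the resulting additional error of at most $\gamma/2$.

## 6 Conclusion

We determined how much extra budget efficient source selection needs when it is judged by the exact Bayes risk. For the probability of error without attacks, the factor is $\Theta(\ln L)$, and annealed greedy selection attains it for arbitrary noise. For general penalties with adversarial deletions, it is $\Theta(L)$, and nearly this much is needed already for the probability of error. We have not determined the optimal dependence on $\varepsilon$, or the optimal factor for general penalties without attacks, which our results place between $\Omega(\ln L)$ and $O(L)$.
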